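# Robust Eigenvalues of Noise in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cellwise robust PCA replaces the squared error by a robust loss $\rho$ with derivative $\psi$. The decrease of its objective from one rank to the next has been proposed as a robust eigenvalue, to be used in parallel analysis. We ask how large these eigenvalues are for an $n\times p$ matrix of Gaussian noise, possibly with a weak signal, when the fit is unconstrained. For the Huber loss with corner 1.5 and aspect ratios up to 78, the first robust eigenvalue of noise is asymptotically $\kappa(\sqrt n+\sqrt p)^2/2$, where $\kappa=E\psi^2/E\psi'$. We also find the exact signal strength at which it leaves this value. The same law holds for the bounded tanh loss with a sufficiently large rejection point. At aspect ratio 2000 the law is false, because a fit concentrated on one column does better. Finally, for a broad class of losses that includes the default of cellPCA, calibrating robust eigenvalues by classical PCA fits selects the maximal allowed rank with probability tending to one.

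## 1 Introduction

Choosing the number of principal components requires knowing how large an eigenvalue noise alone can produce. For an $n\times p$ standard Gaussian matrix $Z$, the largest eigenvalue of $Z^TZ$ is close to $(\sqrt n+\sqrt p)^2$. A signal moves it only when its strength exceeds a sharp threshold (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2012). Parallel analysis (Horn, 1965) estimates this noise level by simulation, and Dobriban (2020) analyzed its permutation version.

When individual cells may be outlying, the low-rank fit is often obtained by minimizing a robust loss summed over the cells, as in Maronna and Yohai (2008) and the cellPCA method of Centofanti et al. (2026). Such a fit has no spectrum. To select the rank in their cellRCov estimator, Centofanti et al. (2025) therefore defined the $s$-th *robust eigenvalue* as the decrease of the cellPCA objective between ranks $s-1$ and $s$. They compare it with the decrease that classical PCA fits achieve, in the same objective, on simulated noise. This raises a question that appears not to have been studied: what are the robust eigenvalues of noise?

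In regression with a fixed number of parameters, twice the decrease of a robust objective is asymptotically $\kappa$ times a chi-squared variable (Schrader and Hettmansperger, 1980). For large matrices, the spectra of entrywise transformed data were studied by Perry et al. (2018) and Jung et al. (2023). The closest work is that of Grant et al. (2025), building on Krzakala et al. (2016) and Guionnet et al. (2023). They obtain the limiting optimum of general smooth entrywise losses over symmetric rank-one fits $xx^T/\sqrt n$, with the coordinates of $x$ in a fixed compact set. All fitted cells then tend to zero, so a quadratic expansion of the loss applies.

Robust PCA has no such constraint. Its fit can reproduce some rows and columns exactly, give up on other cells, and use many orders of magnitude at once. The quadratic expansion says nothing about these fits.

Our main contribution is the exact first-order value of the unconstrained rank-one problem, which to our knowledge was not known for any robust loss. We reduce it to an inequality for regression with a single slope, and prove that inequality for the Huber loss and for a family of bounded losses. We also show that the constraint matters, since the formula fails for very thin matrices. A lower bound for all ranks then shows that robust parallel analysis is asymptotically miscalibrated.

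Section 2 describes the setting and Section 3 states the results. Section 4 discusses rank selection and Section 5 concludes. The proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 The model and the loss

We observe the $n\times p$ matrix
$$X=Z+S,\qquad S=\theta\,(np)^{-1/4}u_0v_0^T, \tag{1}$$
where all entries of $Z$, $u_0$ and $v_0$ are independent standard Gaussian, and $\theta\ge0$ is fixed. Pure noise corresponds to $\theta=0$, and the threshold of classical PCA is $\theta=1$. The dimensions $n$ and $p$ grow proportionally.

We call an even function $\rho$ with $\rho(0)=0$ *admissible* if $\psi=\rho'$ is Lipschitz and, for some $b>0$,

- $\psi(t)=t$ on $[0,b]$,
- $0\le\psi(t)\le b$ for $t\ge b$,
- $\psi(t)$ is constant for large $t$.

The Huber loss $\rho_H$ has $\psi(t)=b$ for $t\ge b$. The bounded tanh loss $\rho_{b,c}$ has $\psi(t)=q_1\tanh(q_2(c-t))$ on $[b,c]$ and $\psi(t)=0$ beyond $c$. Its default in cellPCA is $b=1.5$, $c=4$, $q_1=1.5408$ and $q_2=0.8623$. When we vary $c$, we keep $q_2$ in a fixed compact subset of $(0,\infty)$ and determine $q_1$ by continuity of $\psi$.

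With $z\sim N(0,1)$ we put
$$A=E\psi(z)^2,\qquad B=E\psi'(z)=E[z\psi(z)],\qquad \kappa=A/B,\qquad \mathrm{eff}=B^2/A .$$
Here $\mathrm{eff}$ is the Gaussian efficiency of the location M-estimator. It is strictly below 1 by the Cauchy–Schwarz inequality.

### 2.2 Robust eigenvalues

We consider complete data and fix the center at 0 and all scales at 1. The robust eigenvalues are
$$\ell_s=\nu_{s-1}-\nu_s,\qquad \nu_s=\inf_{\operatorname{rank}M\le s}\ \sum_{i,j}\rho(x_{ij}-m_{ij}). \tag{2}$$
For $\rho(t)=t^2/2$, the number $2\ell_s$ is the $s$-th eigenvalue of $X^TX$. The *reference values* $\ell_s^{\rm ref}$ are defined in the same way on pure noise, except that the sum in (2) is evaluated at the truncated singular value decomposition.

The cellPCA objective also has a casewise layer. It equals $n^{-1}\sum_i\rho_2(t_i)$ with $t_i^2=p^{-1}\sum_j\rho(x_{ij}-m_{ij})$, where $\rho_2$ is nondecreasing on $[0,\infty)$ and equals $t^2/2$ on $[0,1]$. Under (1) this layer is inactive. Indeed, with probability tending to one all rows satisfy $\|x_i\|^2<2p$, so a zero row of $M$ gives $t_i<1$, and so does a classical PCA fit. Setting a row of $M$ with $t_i>1$ to zero improves the fit without raising its rank. The robust eigenvalues of cellPCA are thus those in (2), divided by $2np$.

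### 2.3 A regression inequality

We say that $\rho$ satisfies condition $(R_K)$ if, for all $N$ and all $\alpha\in\mathbb R^N$,
$$E\min_{y\in\mathbb R}\Big\{\frac K2(h-y)^2+\sum_{a=1}^N\rho(\xi_a-\alpha_ay)\Big\}\ \ge\ N\,E\rho(z),$$
where $h,\xi_1,\dots,\xi_N$ are independent standard Gaussian. In words, one additional least squares observation of weight $K$ makes up for fitting a slope, whatever the design. The condition becomes weaker as $K$ grows.

## 3 Large-sample properties

Since (1) and (2) are invariant under transposition, we assume $p\le n$ and $p/n\to\gamma\in(0,1]$. The first result holds for all ranks and aspect ratios.

**Theorem 1.** *For every admissible $\rho$, every $\theta\ge0$ and every fixed $s\ge1$,*
$$\ell_s\ge\frac\kappa2(\sqrt n+\sqrt p)^2-o_P(n),\qquad \ell_s^{\rm ref}=\frac B2(\sqrt n+\sqrt p)^2+o_P(n).$$

The next two theorems give the exact value of $\ell_1$.

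**Theorem 2.** *Let $\rho$ be admissible and satisfy $(R_K)$ with $K\le\kappa(1+\sqrt\gamma)$. Put $\vartheta=\max(1,\theta\sqrt{\mathrm{eff}})$. Then*
$$\ell_1=\frac\kappa2\Big\{n+p+(\vartheta^2+\vartheta^{-2})\sqrt{np}\Big\}+o_P(n). \tag{3}$$

**Theorem 3.** *Let $b>0$.*

*(a) The Huber loss satisfies $(R_1)$.*

*(b) For every $K>1$, the tanh loss $\rho_{b,c}$ satisfies $(R_K)$ for all sufficiently large $c$.*

Hence (3) holds for the Huber loss when $\kappa(1+\sqrt\gamma)\ge1$. If this inequality is strict, (3) also holds for $\rho_{b,c}$ with large $c$, because its $\kappa$ tends to that of the Huber loss. In both cases the signal raises $\ell_1$ to first order exactly when $\theta>1/\sqrt{\mathrm{eff}}$.

Some restriction on the shape of the matrix is necessary.

**Theorem 4.** *Let $\rho$ be admissible and $\theta=0$. If $\kappa(1+\sqrt\gamma)^2<2E\rho(z)$, then (3) is false. For $b=1.5$ this happens whenever $\gamma\le1/2000$, for the Huber loss, the default tanh loss, and the tanh loss with large $c$.*

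As an illustration, the Huber loss with $b=1.5$ has $A=0.7785$, $B=0.8664$ and $\kappa=0.8985$. Formula (3) is then true for aspect ratios up to 78 and false from 2000 onward. The same two statements hold for $\rho_{1.5,c}$ with large $c$. Classical PCA has no such transition.

## 4 Selecting the rank

Robust parallel analysis computes a cutoff $c_s$ as an upper quantile of $\ell_s^{\rm ref}$ over a fixed number of simulated matrices. It retains components as long as $\ell_s>c_s$, up to a fixed maximal rank $k_{\max}$. Theorem 1 gives $\ell_s/c_s\ge1/\mathrm{eff}-o_P(1)$, which has the following consequence.

**Corollary 1.** *For every admissible loss and every $\theta\ge0$, this rule applied to (2) selects $k_{\max}$ with probability tending to one, although the true rank is 0 or 1.*

The default tanh loss has $A=0.7533$ and $B=0.8431$ (see Raymaekers and Rousseeuw, 2021), so its cutoffs are asymptotically too low by a factor of at least $1/\mathrm{eff}\approx1.06$. As a rough guide, the approximation of Johnstone (2001) puts the 99th percentile of the largest classical eigenvalue about 9% above its mean for a $100\times120$ matrix, and about 4% above it for a $115\times750$ matrix. The effect may therefore be mild at the first size and substantial at the second.

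Under the conditions of Theorem 2 the first comparison can be repaired, by using the cutoff $(1+\varepsilon)c_1/\mathrm{eff}$ with $\varepsilon>0$. The probability of exceeding it tends to 0 when $\theta\le1/\sqrt{\mathrm{eff}}$. For any larger $\theta$ it tends to 1 if $\varepsilon$ is small enough.

## 5 Conclusions

We have determined the first robust eigenvalue and its detection threshold over a wide range of aspect ratios, without constraining the fit. We have also shown that the formula fails for very thin matrices, and that classical PCA fits underestimate the noise level at every fixed rank.

The results have some limitations. Theorem 3(b) gives no explicit bound on $c$. For the default $c=4$ we have thus proved Theorems 1 and 4 and Corollary 1, but (3) only conditionally on $(R_K)$. For $s\ge2$ we have only a lower bound, and the exact location of the transition remains open. All statements concern global optima with known center and scales, which an iterative algorithm need not attain.

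# Supplementary Material

## A Bounds and expansions

Throughout, $C$ denotes a positive constant that does not depend on $n$, "w.h.p." means with probability tending to one, and $\varphi$ is the standard Gaussian density. Functions act on matrices entrywise. Besides standard concentration and Gaussian comparison inequalities, we use three published results.

**(F1)** Let an $n\times p$ matrix have i.i.d. entries from a fixed centered law with variance 1 and all moments finite. Its $\lceil\log^3n\rceil$ largest singular values are uniformly $(\sqrt n+\sqrt p)(1+o_P(1))$. W.h.p. all entries of the corresponding unit singular vectors are at most $n^{-0.49}$ in absolute value (Bloemendal et al., 2014, Theorems 2.8 and 2.10 and Remark 2.11).

**(F2)** In model (1), the largest eigenvalue of $X^TX$ is $n+p+(t^2+t^{-2})\sqrt{np}+o_P(n)$ with $t=\max(1,\theta)$ (Benaych-Georges and Nadakuditi, 2012).

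**(F3)** Any $N$ polynomials of degree at most 2 in $d\le N$ real variables realize at most $(CN/d)^d$ sign vectors in $\{-,0,+\}^N$ (Warren, 1968; Pollack and Roy, 1993).

Define
$$f(z,m)=\rho(z)-\rho(z-m),\qquad F_X(M)=\sum_{i,j}f(x_{ij},m_{ij}),\qquad \|M\|_\wedge^2=\sum_{i,j}(m_{ij}^2\wedge1),$$
so that $\ell_1+\dots+\ell_s=\sup_{\operatorname{rank}M\le s}F_X(M)$.

The function $D(m)=-Ef(z,m)$ is even and smooth, its derivatives are bounded, and $D''(0)=B$. For $m>0$ we have $D'(m)=\int_0^\infty\psi(t)\{\varphi(t-m)-\varphi(t+m)\}dt>0$. Hence $D(m)\ge(m^2\wedge1)/C$. Since $\psi$ is bounded and Lipschitz,
$$|F_X(M)-F_{X'}(M)|\le C\|X-X'\|_F\|M\|_\wedge . \tag{A.1}$$
By Gaussian concentration there is thus a $\beta>0$ such that, for fixed matrices $M$ of any size,
$$E\exp\{\beta F_Z(M)\}\le\exp\{-\|M\|_\wedge^2/C\}. \tag{A.2}$$

**Rounding.** Let $m^\flat$ be $m$ clipped to $[-n^3,n^3]$ and then rounded toward zero to a multiple of $n^{-7}$. By (F3), the $n'\times p'$ matrices of rank at most $k$, with $n',p'\le n$, have at most $\exp\{Ck(n'+p')\log n\}$ different roundings.

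Consider a sum of at most $n^2$ terms $f(z,m)$ and possibly one term $K(hy-y^2/2)$, with all $|z|,|h|\le\log n$. *Rounding the $m$'s and $y$ lowers the sum by at most $O(n^{-3})$, and changes its positive part by $O(n^{-3})$.* This is clear if nothing is clipped, and clipping never lowers a term. If clipping does change a term, that term is below $-n^3/C$ both before and after, so the sum is negative in both cases.

We put $\Delta=n\log^2n$, $\eta=n^{-2/5}$, $r=\lceil n^{0.95}\rceil$, and
$$\mathcal M_k=\{M:\operatorname{rank}M\le k,\ \|M\|_\wedge^2\le\Delta\},\qquad \mathcal D_k=\{M\in\mathcal M_k:\max|m_{ij}|\le\eta\}.$$
W.h.p. $\|S\|_F^2\le Cn$ and $\max|s_{ij}|\le Cn^{-1/2}\log n$.

**Proposition 1.** *Fix $k$. W.h.p. every $M$ of rank at most $k$ with $F_X(M)\ge0$ satisfies $M\in\mathcal M_k$ and $M-S\in\mathcal M_{k+1}$. Moreover, w.h.p. $F_{Z'}(M')\le Cr\log n$ for all $r\times r$ submatrices $Z'$ of $Z$ and all $M'$ of rank at most one.*

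**Proof of Proposition 1.** By (A.2), Markov's inequality and a union bound over the roundings, w.h.p. $F_Z(M)\le Cn\log n-\|M\|_\wedge^2/C$ for all $M$ of rank at most $k$. By (A.1), $F_X(M)\ge0$ then forces $\|M\|_\wedge^2\le Cn\log n$. This gives the first claim. The second follows from the same union bound, now over $\exp(Cr\log n)$ submatrices and roundings. ∎

**Proposition 2.** *Fix $k$. Uniformly in $M\in\mathcal M_k$ and $T\in\mathcal D_k$,*
$$F_Z(M+T)-F_Z(M)=\langle\psi(Z)-D'(M),T\rangle-\tfrac B2\|T\|_F^2+o_P(n).$$

**Proof of Proposition 2.** In a single cell, put
$$R=f(z,m+t)-f(z,m)-\psi(z)t=\int_0^t\{\psi(z-m-y)-\psi(z)\}\,dy .$$
Then $|R|\le C|t|\{(|m|\wedge1)+|t|\}$, and the squares of these bounds sum to at most $C\eta^2\Delta$. Because $\psi$ is eventually constant, rounding $(m,t)$ changes $ER$ by $O(n^{-7})$, and likewise $R$ when $|z|\le\log n$. Hoeffding's inequality and a union bound over the roundings give, uniformly,
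$$\Big|\sum(R-ER)\Big|=O_P\big(\eta\sqrt{\Delta\,n\log n}\big)=o_P(n).$$
Finally,
$$ER=-\int_0^tD'(m+y)\,dy=-D'(m)t-\tfrac B2t^2+O\big(t^2\{(|m|\wedge1)+|t|\}\big),$$
and these errors sum to $O(\eta\Delta)=o(n)$. ∎

The next step is a Lindeberg argument, as in Chatterjee (2005) and Krzakala et al. (2016).

**Proposition 3.** *Let $\Omega$ be an almost surely bounded random function on $\mathcal D_1$, with $(S,\Omega)$ independent of $Z$. Let $G$ be a further independent standard Gaussian matrix. Then*
$$\sup_{T\in\mathcal D_1}\{F_X(T)+\Omega(T)\}=\sup_{T\in\mathcal D_1}\Big\{\langle\sqrt A\,G+BS,T\rangle-\tfrac B2\|T\|_F^2+\Omega(T)\Big\}+o_P(n).$$

**Proof of Proposition 3.** We have $F_X(T)=F_Z(T-S)-F_Z(-S)$, and w.h.p. $\|D'(S)-BS\|_F\le C\eta\sqrt n$. So Proposition 2 gives the claim with $\psi(Z)$ in place of $\sqrt A\,G$.

Now condition on $(S,\Omega)$ and group the matrices $T$ by their rounding. It remains to compare $\max_i\{\langle W,T_i\rangle+a_i\}$ for $W=\psi(Z)$ and $W=\sqrt A\,G$. Here $i\le\exp(Cn\log n)$, the $a_i$ are constants, and each $T_i$ has entries bounded by $\eta$ and norm at most $\sqrt\Delta$.

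Replacing the maximum by $\lambda^{-1}\log\sum_i\exp(\lambda\,\cdot)$ with $\lambda=\log^2n$ changes it by $O(n/\log n)$. The third derivative of this function in any entry of $W$ is $O(\lambda^2\eta^3)$. The first two moments of the entries agree, so exchanging them one at a time changes the expectation by $O(n^2\lambda^2\eta^3)=o(n)$. Both maxima are $C\sqrt\Delta$-Lipschitz functions of a Gaussian matrix, so they are within $o_P(n)$ of their expectations. ∎

## B Lower bounds and reference values

**Proof of Theorem 1.** Choose $M$ of rank at most $s-1$ such that $F_X(M)$ is nonnegative and within 1 of its supremum. Let $(\sigma_i,u_i,v_i)$, $i\le\lceil\log^3n\rceil$, be the leading singular triples of $\psi(Z)$, and put $T_i=\sigma_iu_iv_i^T/B$. By (F1), w.h.p. all $T_i$ lie in $\mathcal D_1$ and have norm $O(\sqrt n)$.

The $T_i$ are mutually orthogonal, and $\|D'(M-S)\|_F^2\le C\Delta$ by Proposition 1. By Bessel's inequality some $i$ has $|\langle D'(M-S),T_i\rangle|\le Cn/\sqrt{\log n}$. Applying Proposition 2 to $M-S$ and this $T_i$ gives
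$$\ell_s\ge F_X(M+T_i)-F_X(M)-1=\frac{\sigma_i^2}{2B}+o_P(n)=\frac\kappa2(\sqrt n+\sqrt p)^2+o_P(n).$$

For the reference values, let $(\sigma_i,u_i,v_i)$, $i\le s$, instead be the leading singular triples of $Z$. Put $W=\psi(Z)-BZ$. The entries of $Z\pm\varepsilon W$ are i.i.d. and centered with variance $1+\varepsilon^2(A-B^2)$, so (F1) yields
$$\sigma_i\pm\varepsilon u_i^TWv_i\le(1+C\varepsilon^2)(\sqrt n+\sqrt p)+o_P(\sqrt n).$$
As $\sigma_i=\sqrt n+\sqrt p+o_P(\sqrt n)$ and $\varepsilon>0$ is arbitrary, $u_i^TWv_i=o_P(\sqrt n)$. The fit $T=\sum_{i\le s}\sigma_iu_iv_i^T$ is w.h.p. in $\mathcal D_s$, so Proposition 2 gives $F_Z(T)=\frac B2\sum_{i\le s}\sigma_i^2+o_P(n)$. Taking differences in $s$ finishes the proof. ∎

**Proof of Theorem 4.** Let $M$ agree with $Z$ in its first column and vanish elsewhere. Then $\ell_1\ge F_Z(M)=nE\rho(z)+o_P(n)$, which proves the first claim.

For the second we use $(1+2000^{-1/2})^2<1.0453$, $E(|z|-1.5)_+^2<0.0457$ and $E(|z|-2.5)_+^2<0.0025$. The Huber loss has $2E\rho=1-E(|z|-1.5)_+^2>0.954$ and $\kappa<0.899$, which suffices. The case of large $c$ follows by dominated convergence. For the default tanh loss, $1-\psi'\le1.35$ on $[1.5,2.5]$ and $1-\psi'\le2.33$ beyond. Therefore $2E\rho\ge1-1.35(0.0457)-0.98(0.0025)>0.935$, while $\kappa<0.894$. ∎

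## C The first robust eigenvalue

The following result bounds what $r$ arbitrarily large rows of the fit can gain. It shows that their gain is limited by how far the loading vector is from a given Gaussian plane.

**Proposition 4.** *Assume $(R_K)$. Let $\Xi$ and $W$ be independent standard Gaussian matrices of sizes $r\times p$ and $p\times2$, and put $H(v)=\sup_{\alpha\in\mathbb R^r}F_\Xi(\alpha v^T)$. Then*
$$\sup_{\|v\|=1}\Big\{H(v)+\frac K2\|W^Tv\|^2\Big\}\le\frac{Kp}2+o_P(n).$$
*The same holds with $n$ in place of $p$.*

**Proof of Proposition 4.** We have $\|W\|^2=O_P(n)$. By covering the unit circle with finitely many directions $\omega$, it suffices to prove the bound with $\|W^Tv\|^2$ replaced by $(h^Tv)^2$, where $h=W\omega$ is standard Gaussian.

Now $(h^Tv)^2/2=\sup_{t\ne0}\{h^T(tv)-\|tv\|^2/2\}$ and $H(tv)=H(v)$. So the supremum is at most $\sup_\alpha\sum_j\phi_j(\alpha)$, where
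$$\phi_j(\alpha)=\sup_y\Big\{\sum_af(\xi_{aj},\alpha_ay)+K(h_jy-y^2/2)\Big\}\ge0 .$$
Condition $(R_K)$ says precisely that $E\phi_j(\alpha)\le K/2$.

Let $\phi_j^\flat(\alpha)$ be the corresponding maximum over the rounded line $\Gamma(\alpha)=\{(y,\alpha y)^\flat:y\in\mathbb R\}$. Each coordinate is monotone in $y$, so $\Gamma(\alpha)$ has at most $n^{12}$ points. With $\alpha_0=1$, this set is determined by the signs of all $\alpha_a$ and all $g\alpha_a-g'\alpha_{a'}$, for grid values $g$ and $g'$. By (F3) there are at most $\exp(Cr\log n)$ such sets.

Let $\mathcal E_j$ be the event that $|h_j|$ and all $|\xi_{aj}|$ are at most $\log n$. W.h.p. all $\mathcal E_j$ occur, and on $\mathcal E_j$ we have $|\phi_j-\phi_j^\flat|=O(n^{-3})$ for all $\alpha$. For fixed $\alpha$, the variables $\phi_j^\flat1_{\mathcal E_j}$ are thus i.i.d. and nonnegative, with mean at most $K/2+o(1)$. Their subexponential norm is $O(\log n)$, by (A.2), a union bound over $\Gamma(\alpha)$, and $hy-y^2/2\le h^2/2$.

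By Bernstein's inequality, their sum exceeds $Kp/2+\varepsilon n$ with probability at most $\exp\{-n/(C_\varepsilon\log^2n)\}$. A union bound over the sets $\Gamma(\alpha)$ completes the proof. ∎

The Gaussian comparison in Step 3 below is the classical one for operator norms (Davidson and Szarek, 2001). Montanari and Zhou (2022) use such comparisons to show that projections of Gaussian data stay close to Gaussian, which is also its role here.

**Proof of Theorem 2.** Write $L_n$ for the main term in (3).

For the lower bound, let $(\sigma,u,v)$ be the leading singular triple of $\sqrt A\,G+BS$. By (F2), $\sigma^2/(2B)=L_n+o_P(n)$. By rotation invariance $u$ and $v$ are uniform on their spheres up to sign, so w.h.p. $\sigma uv^T/B\in\mathcal D_1$. Proposition 3 with $\Omega=0$ gives $\ell_1\ge L_n-o_P(n)$. The upper bound takes four steps.

*Step 1: splitting the fit.* By Proposition 1 we may restrict to $M=uv^T\in\mathcal M_1$. Let $I$ and $J$ index the $r$ largest $|u_i|$ and $|v_j|$. They split the matrix into the corner $I\times J$, the strips $I\times J^c$ and $I^c\times J$, and the core $I^c\times J^c$.

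No entry of the core exceeds the smallest entry of the corner in absolute value. The latter is at most $\sqrt\Delta/r\le\eta$, since $\|M\|_\wedge^2\le\Delta$. Outside the core, $S$ has squared norm $O(r\log^2n)$, so by (A.1) deleting it there changes $F_X(M)$ by $o(n)$. The corner then contributes at most $Cr\log n$ by Proposition 1. Therefore
$$\ell_1\le\max_{I,J}Y_{I,J}+o_P(n).$$
Here $Y_{I,J}$ is the supremum of $F_X$ on the core plus $F_Z$ on the strips, over all $M\in\mathcal M_1$ whose core entries are bounded by $\eta$.

*Step 2: making the strips independent.* Let $\Xi$ and $\Xi'$ be new independent standard Gaussian matrices of sizes $r\times p$ and $r\times n$. Define $H(v)$ and $H'(u)$ from them as in Proposition 4, and put
$$Y^*=\sup\{F_X(tuv^T)+H'(u)+H(v):\ \|u\|=\|v\|=1,\ t>0,\ tuv^T\in\mathcal D_1\}.$$
Given $S$, each $Y_{I,J}$ is stochastically smaller than $Y^*$. To see this, pad $u_{I^c}$ and $v_{J^c}$ with zeros and use $f(z,0)=0$. A vanishing core is covered by $t\downarrow0$, since $H,H'\ge0$.

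By (A.1) each $Y_{I,J}$ is $C\sqrt\Delta$-Lipschitz in $Z$, and there are at most $n^{2r}$ pairs $(I,J)$. Gaussian concentration gives
$$\max_{I,J}Y_{I,J}\le\operatorname{median}(Y^*\mid S)+O_P\big(\sqrt{\Delta\,r\log n}\big).$$
The last term is $o_P(n)$, so it suffices to prove $Y^*\le L_n+o_P(n)$.

*Step 3: Gaussian comparison.* Apply Proposition 3 with $\Omega(tuv^T)=H'(u)+H(v)$ and $\Omega(0)=0$. Next, replace $t\,u^TGv$ by $t(g^Tu+h^Tv)$, with new standard Gaussian vectors $g$ and $h$. The variance of the increment between $(t,u,v)$ and $(t',u',v')$ grows by
$$(t-t')^2+2tt'(1-u^Tu')(1-v^Tv')\ge0 .$$
By the Sudakov–Fernique inequality for processes with equal means, the expected supremum given $(u_0,v_0,\Xi,\Xi')$ does not decrease. Both suprema are within $o_P(n)$ of these expectations because $t\le\sqrt\Delta$. Maximizing over $t$ yields
$$Y^*\le\sup_{u,v}\Big\{\frac\kappa2\Lambda^2+H'(u)+H(v)\Big\}+o_P(n),$$
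where
$$\Lambda=g^Tu+h^Tv+\theta\sqrt{\mathrm{eff}}\,(np)^{-1/4}(u_0^Tu)(v_0^Tv).$$

*Step 4: evaluating the bound.* Put $P^2=(g^Tu)^2+(u_0^Tu)^2$ and $Q^2=(h^Tv)^2+(v_0^Tv)^2$. Uniformly in $u$ and $v$ we have $P^2\le n+o_P(n)$ and $Q^2\le p+o_P(n)$. So with $R=\vartheta\sqrt{PQ}$ and some angles $x,y\in[0,\pi/2]$,
$$|\Lambda|\le P\cos x+Q\cos y+R\sin x\sin y+o_P(\sqrt n).$$
For $PQ>0$, two applications of Cauchy–Schwarz bound the square of the main term by
$$\Big(P\cos x+\sqrt{Q^2+R^2\sin^2x}\Big)^2\le\Big(1+\frac{P^2}{R^2}\Big)(R^2+Q^2)=P^2+Q^2+(\vartheta^2+\vartheta^{-2})PQ .$$
The final bound is trivial when $PQ=0$. Since $2PQ\le\sqrt\gamma P^2+Q^2/\sqrt\gamma$, we obtain
$$\kappa\Lambda^2\le K_1P^2+K_2Q^2+\kappa(\vartheta^2+\vartheta^{-2}-2)\sqrt{np}+o_P(n),$$
with $K_1=\kappa(1+\sqrt\gamma)$ and $K_2=\kappa(1+1/\sqrt\gamma)$. Both constants are at least $K$, so Proposition 4 gives
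$$H'(u)+\tfrac12K_1P^2+H(v)+\tfrac12K_2Q^2\le\tfrac12(K_1n+K_2p)+o_P(n)=\tfrac\kappa2(\sqrt n+\sqrt p)^2+o_P(n).$$
Hence $Y^*\le L_n+o_P(n)$. ∎

## D The regression inequality

By symmetry we may assume $\alpha_1\ge\dots\ge\alpha_N>0$.

**Proof of Theorem 3(a).** Let $\hat y$ be the unique minimizer for $K=1$, and put $m_a=\alpha_a\hat y$ and $e_a=\xi_a-m_a$. The first-order condition is $\hat y-h=\sum_a\alpha_a\psi(e_a)$, so $\hat y$ is square integrable.

Adding $t(1,\alpha)$ to $(h,\xi)$ adds $t$ to $\hat y$. Hence $\hat y-(h+\alpha^T\xi)/(1+\|\alpha\|^2)$ depends only on the component of $(h,\xi)$ orthogonal to $(1,\alpha)$, and is independent of $h+\alpha^T\xi$. It follows that $E[\hat y(h+\alpha^T\xi)]=1$, and therefore
$$E(\hat y-h)^2=E[\hat y(\hat y-h)]+1-E[h\hat y]=\sum_aE\big[m_a\{\psi(e_a)+\xi_a\}\big].$$
With $w(t)=t-\psi(t)$ we have $2\rho(t)=t^2-w(t)^2$. The expected minimum thus equals
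$$\frac12\sum_aE\big[\xi_a^2-w(e_a)\{w(e_a)+m_a\}\big].$$
It remains to show that $E[w(e_a)\{w(e_a)+m_a\}]\le Ew(z)^2$.

Condition on all variables except $\xi_a$. Then $m_a$ minimizes $\rho(\xi_a-m)+U(m)$ for a differentiable and strongly convex $U$. Define $m_-<m_+$ by $U'(m_\pm)=\pm b$. We have $e_a>b$ exactly when $\xi_a>b+m_+$, and then $m_a=m_+$. Likewise $e_a<-b$ exactly when $\xi_a<-b+m_-$, and then $m_a=m_-$. The conditional expectation is therefore
$$J(m_+)+J(-m_-),\qquad J(m)=E[(z-b)(z-b-m)_+],$$
whereas $Ew(z)^2=2J(0)$.

The function $J$ decreases on $[0,\infty)$, which settles the case where both arguments are nonnegative. Otherwise one argument is $-t<0$ and the other exceeds $t$, so the sum is at most $J(t)+J(-t)$. Since $J''(m)=m\varphi(b+m)$, this even function of $t$ has second derivative $t\{\varphi(b+t)-\varphi(b-t)\}\le0$. It is thus at most $2J(0)$. ∎

**Proof of Theorem 3(b).** Let $f,\psi,D$ belong to $\rho_{b,c}$, and $f_H,\psi_H,D_H$ to the Huber loss. For large $c$ the functions $\psi$ have a common Lipschitz constant $L$. As $c\to\infty$ we have $\psi\to\psi_H$ and $D''\to D_H''$ locally uniformly, the latter because $D''(m)=E[z\psi(z+m)]$. Moreover $D_H'$ is increasing and concave on $[0,\infty)$. With $b_0=D_H'(1)\in(0,1)$ this gives
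$$D_H'(m)\ge b_0m/\tau\qquad(0\le m\le\tau,\ \tau\ge1). \tag{D.1}$$

We may take $K=1+2\varepsilon$ with $0<\varepsilon\le1/2$. Put $\Phi(y)=\sum_af(\xi_a,\alpha_ay)$ and $\omega=\alpha_1^2\wedge1$. We must show that $E\sup_y\{\Phi(y)-K(y-h)^2/2\}\le0$. We will first choose a large $\tau$ and then a large $c$. Below, $C$ does not depend on $\tau$, $c$, $N$ or $\alpha$.

*Step 1: the range $|y|\le\tau/\alpha_1$.* Put $\delta=\varepsilon b_0/(400\tau)$ and $\lambda=\delta b_0/(4\tau)$, so that $100\delta^2=\varepsilon\lambda$. Let $\tilde f=f-(1-\delta)f_H$ and $\tilde\psi=\psi-(1-\delta)\psi_H$. For large $c$ and $0\le m\le\tau$, (D.1) and the above convergence give
$$E\tilde\psi(z-m)\le-2\lambda m,\qquad|\tilde\psi(z-m)-\delta\psi_H(-m)|\le2\delta(1+|z|).$$
By symmetrization and contraction, $\tilde\psi(z-m)-E\tilde\psi(z-m)$ is dominated in the convex order by $4\delta\zeta(1+|z|)$, with an independent random sign $\zeta$. Now $\zeta|z|$ is standard Gaussian and $\zeta$ is dominated by $N(0,\pi/2)$. So by convexity the centered variable is also dominated by $N(0,100\delta^2)$.

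Consider
$$\Psi(y)=\sum_a\tilde f(\xi_a,\alpha_ay)+\tfrac\lambda2\|\alpha\|^2y^2+\varepsilon(hy-y^2/2),$$
and put $B_*=\lambda\|\alpha\|^2+\varepsilon$. For $0\le y\le\tau/\alpha_1$, the derivative $\Psi'(y)$ has mean at most $-B_*y$. By independence, its centered part is dominated in the convex order by $N(0,\varepsilon B_*)$. We bound the supremum on each side of 0 by the integral of the positive part of the outward derivative, which gives
$$E\sup_{|y|\le\tau/\alpha_1}\Psi(y)\le2\int_0^\infty E\big(\sqrt{\varepsilon B_*}\,z-B_*y\big)_+dy=\frac\varepsilon2 .$$

Let $\Phi_H$ be the Huber version of $\Phi$. Then $\Phi(y)-K(y-h)^2/2$ is at most
$$\Big[\Psi(y)-\frac{\varepsilon h^2}2\Big]+(1-\delta)\Big[\Phi_H(y)-\frac{(y-h)^2}2\Big]-\frac{\lambda\|\alpha\|^2y^2+\varepsilon(y-h)^2}2 .$$
Both brackets have nonpositive expected supremum, the second by part (a). The last fraction is at least $\lambda\omega h^2/4$. Therefore
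$$E\sup_{|y|\le\tau/\alpha_1}\{\Phi(y)-K(y-h)^2/2\}\le-\lambda\omega/4. \tag{D.2}$$

*Step 2: the range $|y|>\tau/\alpha_1$.* Let $\Phi^*$ be the supremum of $\Phi$ over this range. We claim that there is a $\beta\in(0,1/8]$, not depending on $\tau$, such that for large $\tau$ and then large $c$,
$$E\exp(\beta\Phi^*)\le C\exp(-\beta b\tau). \tag{D.3}$$

Put $V_a(t)=\sup_{|m|\ge t}f(\xi_a,m)=\rho(\xi_a)-\rho((t-|\xi_a|)_+)$, which is at most $b|\xi_a|$. Its Huber version is at most $2b|\xi_a|+b^2/2-bt$. Fix $\tau_0\ge1$ such that the Huber version has $E\exp V_a(\tau_0)<1$, and take $\tau\ge\tau_0$. By Jensen's inequality and dominated convergence, for any fixed $\beta\in(0,1]$ and large $c$,
$$E\exp\{\beta V_a(\tau_0)\}\le q<1,\qquad E\exp\{\beta V_1(\tau)\}\le C\exp(-\beta b\tau),$$
where $q$ does not depend on $\tau$ or $c$.

Let $G_j$ be the supremum of $\Phi_j(y)=\sum_{a>j}f(\xi_a,\alpha_ay)$ over $\alpha_{j+1}|y|\le\tau_0$, with $G_N=0$. To bound it, rescale $y$ so that $\sum_{a>j}\alpha_a^2=1$. On this interval (D.1) gives, for large $c$, $E\Phi_j(y)\le-b_1y^2$ with $b_1=b_0/(4\tau_0)$. Also $\Phi_j(y)$ is $L|y|$-Lipschitz in $\xi$, and $E\Phi_j'(y)^2\le b^2+L^2y^2$.

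Take $\beta=\min\{1/8,\,b_1/(2L^2)\}$. Gaussian concentration gives $E\exp\{2\beta\Phi_j(y)\}\le\exp(-\beta b_1y^2)$. Applying Cauchy–Schwarz to
$$\exp(\beta G_j)\le1+\beta\int|\Phi_j'(y)|\exp\{\beta\Phi_j(y)\}\,dy,$$
with the integral over the same interval, yields $E\exp(\beta G_j)\le C$.

For $|y|>\tau/\alpha_1$, let $j\ge1$ be the number of indices $a$ with $\alpha_a|y|>\tau_0$. Then
$$\Phi(y)\le V_1(\tau)+\sum_{a=2}^jV_a(\tau_0)+G_j .$$
For each $j$ the terms on the right are independent. Summing their exponential moments over $j$ gives a geometric series with ratio $q$, which proves (D.3).

*Step 3: combining the ranges.* The supremum in (D.2) is at least $-Kh^2/2$, its value at $y=0$. Allowing $|y|>\tau/\alpha_1$ therefore raises it by at most
$$\Big(\sup_{|y|>\tau/\alpha_1}\{\Phi(y)+K(hy-y^2/2)\}\Big)_+\le\Big(\Phi^*+2h^2-\frac1{4\alpha_1^2}\Big)_+ .$$
By $x_+\le\exp(\beta x)/\beta$, independence and (D.3), this has expectation at most $C\omega\exp(-\beta b\tau)$. Since $\lambda$ is a constant multiple of $\tau^{-2}$, the increase is below $\lambda\omega/4$ for large $\tau$. Together with (D.2) this proves $(R_K)$. ∎
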